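# Which Polynomials Survive Rounding? A Compositional View

Claude

*Autonomous unpublished manuscript*

## Abstract

Small relative error is a basic goal of numerical computing, and accurate formulas are known for many structured polynomials. Yet in the standard model of rounded arithmetic, some polynomials as simple as $x_1+x_2+x_3$ have no accurate algorithm. Demmel, Dumitriu and Holtz asked for a procedure that takes a polynomial and a domain, and either produces an accurate algorithm or shows that none exists. They solved the problem on $\mathbb C^n$ and left the real case open. In this paper, we give such a procedure for real addition, subtraction, multiplication and comparison, on every semialgebraic domain defined over $\mathbb Q$. One of our estimates resembles the locus of influence of Ram, Klinger and Gray, a sum over paths that bounds the sensitivity of a computation graph. We show that rounding makes this bound two-sided. We then characterize accurate evaluation with and without branching, obtain an explicit criterion on $\mathbb R^n$, and prove that the Motzkin polynomial requires branching.

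## 1 Introduction

Rounding error analysis usually assumes that each operation returns its exact result multiplied by an unknown factor close to one. Whether the output has any correct digits then depends on how the computation is arranged. The expression $(x_1+x_2)(x_1-x_2)$ is always accurate, while $x_1\cdot x_1-x_2\cdot x_2$ is not.

Demmel, Dumitriu and Holtz (2006) asked whether the existence of a good arrangement can be decided. A given algorithm can be checked by quantifier elimination, but there are infinitely many algorithms, and each may branch on rounded values. To our knowledge, *no decision procedure was known over the reals, even for the domain $\mathbb R^n$*.

**Our contributions.** We view an algorithm as a compositional function with an input-dependent computation graph, and obtain the following results:

- We show that the locus of influence controls rounded computations from both sides. This characterizes accurate evaluation without branching.
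- We show that on $\mathbb R^n$ one algorithm succeeds whenever any does: sort the inputs by magnitude and expand the polynomial in the gaps between them.
- We characterize accurate evaluation on arbitrary semialgebraic domains over $\mathbb Q$, and prove that it is decidable.

## 2 Related Work

The closest work is that of Demmel et al. (2006), surveyed by Demmel et al. (2008). They prove that the zero set of an accurately computable polynomial must be built from the hyperplanes $x_i=0$ and $x_i\pm x_j=0$. For homogeneous integer polynomials on $\mathbb C^n$, this yields a complete decision procedure. Over the reals the condition is not sufficient. There they relate a polynomial to its dominant terms near its zero set, after linear changes of variables, but do not obtain a terminating induction. Our gap coordinates are changes of variables of this kind. We also borrow their view of the output as a polynomial in the rounding errors, and their example of the Motzkin polynomial.

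Ram, Klinger and Gray (2024) describe a sequence model by a computation DAG, or cDAG, which may be input-dependent or input-agnostic. If every node is $c$-Lipschitz in each argument, they bound the sensitivity to a token by its *locus of influence* (LoI), the sum of $c^{|P|}$ over the paths $P$ from that token to the output. They do not consider rounding. Path sums also appear in the first-order error analysis of Bauer (1974). In contrast to these uses, we need a *lower* bound for every graph, including graphs whose first-order errors cancel.

Our treatment of general domains uses the quantifier elimination of Pas (1989), in the spirit of real tropical geometry (Alessandrini, 2013). Algorithms that exploit the bit representation of floating point numbers, such as those of Shewchuk (1997), lie outside the model studied here.

## 3 Defining Accurate Evaluation

Let $p\in\mathbb Q[x_1,\dots,x_n]$ and $\mathcal X\subseteq\mathbb R^n$. Throughout, *semialgebraic* means semialgebraic over $\mathbb Q$. For vectors or scalars, we write $y'\approx_\rho y$ if $|y'_k-y_k|\le\rho|y_k|$ for every $k$.

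Fix a list $a=(a_1,\dots,a_d)$ of nonzero polynomials in $\mathbb Q[x]$, called **atoms**, that contains all $x_i$ and all $x_i\pm x_j$ with $i<j$. When there are no other atoms, the definition below gives the **classical arithmetic** of Demmel et al. Further atoms model library routines applied to the inputs, such as an accurate determinant.

**Definition 1.** A *program* is a finite decision tree with the following components:

- *Sources* hold $x_1,\dots,x_n$ and $0$ exactly.
- A *computation node* $v$ holds $t_v\,a_k(x)$, $t_v(\pm u\pm u')$ or $t_v(\pm uu')$, where $u,u'$ are earlier values.
- A *test* compares $\pm u$ with $\pm u'$ exactly, and branches on the result.
- Each branch outputs one of its values, up to sign.

In a *run at precision* $\varepsilon\in(0,1/2]$, the factors $t_v\in[1-\varepsilon,1+\varepsilon]$ are arbitrary.

The computation along each branch is a cDAG. A program without tests has a single cDAG, and we call it **input-agnostic**.

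**Definition 2.** A program is *accurate* for $p$ on $\mathcal X$ if for every $\eta>0$ there is an $\varepsilon$ such that every run at precision $\varepsilon$, on every $x\in\mathcal X$, has output $\approx_\eta p(x)$.

**Influence under rounding.** In a cDAG $D$, we regard a sum or difference of two distinct inputs as an atom node, and a node computing $u-u$ as the source $0$. The *leaves* are the inputs and the atom nodes. We define the *magnitude* $B_v(x)$ to be the absolute exact value at a leaf or at $0$, to be $B_u+B_{u'}$ at a sum, and to be $B_uB_{u'}$ at a product. Multiplication has no global Lipschitz constant, so each edge receives its own weight.

**Definition 3 (LoI).** An edge into a sum has weight $1$. The edge from $u$ into a product $uu'$ has weight $B_{u'}(x)$. A repeated operand gives two edges. The LoI $\delta_\ell(x)$ of a leaf $\ell$ is the sum, over all paths from $\ell$ to the output, of the product of the weights along the path. The *total LoI* is
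$$\Lambda_D(x)=\sum_{\ell}\delta_\ell(x)B_\ell(x).$$

**Example 1.** For $(x_1+x_2)(x_1-x_2)$ we have $\Lambda_D=2|x_1^2-x_2^2|$. For $x_1\cdot x_1-x_2\cdot x_2$ we have $\Lambda_D=2x_1^2+2x_2^2$, which can be far larger than the result.

A **formula** is a polynomial $Q=\sum_e c_ey^e\in\mathbb Z[y_1,\dots,y_d]$ without constant term. For any polynomial we put $\overline Q(y)=\sum_e|c_e||y^e|$. Replacing the leaves of $D$ by the corresponding $\pm y_k$, and ignoring rounding, gives a formula $Q_D$. We write $P_D(x,t)$ for the rounded output.

**Proposition 1.** *For every cDAG $D$ there are constants $K$ and $K_\varepsilon$ such that, for all $x$ and $\varepsilon$,*
$$\max_t|P_D(x,t)-Q_D(a(x))|\le K\varepsilon\Lambda_D(x),\tag{1}$$
$$\overline{Q_D}(a(x))\le\Lambda_D(x)\le K_\varepsilon\max_t|P_D(x,t)|,\tag{2}$$
*where $t$ ranges over precision $\varepsilon$. Every formula $Q$ equals $Q_D$ for some $D$ with $\Lambda_D(x)=O(\overline Q(a(x)))$.*

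Inequality (1) is the analogue of the sensitivity bound of Ram et al. Inequality (2) is a converse, and it holds because each node has its own rounding factor. To handle tests, we also need to force two inputs through the same cDAG.

**Proposition 2.** *Let $\rho=\varepsilon^2/(160n)$ and $a(x')\approx_\rho a(x)$. Every program has runs on $x$ and $x'$ at precision $\varepsilon$ that follow the same branch, with outputs $o$ and $o'$ satisfying $o'\approx_\rho o$.*

Both propositions are proved in Appendix A.

## 4 Polynomials as Compositional Functions

We treat input-agnostic programs first, then branching on $\mathbb R^n$, and finally general domains. The proofs are in Appendices B–D.

### 4.1 Input-agnostic Composition

**Theorem 1.** *For any set $\mathcal X$, the following are equivalent:*

1. *Some input-agnostic program is accurate for $p$ on $\mathcal X$.*
2. *Some cDAG has $Q_D(a(x))=p(x)$ and $\Lambda_D(x)=O(|p(x)|)$ on $\mathcal X$.*
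3. *On $\mathcal X$, $p$ is an integer combination of nonempty products of atoms, each of which is $O(|p|)$ on $\mathcal X$.*

### 4.2 Input-dependent Composition on $\mathbb R^n$

A signed permutation $w=(s,\pi)$ defines the *chamber* $0\le s_1x_{\pi(1)}\le\dots\le s_nx_{\pi(n)}$. Its *gaps* are
$$g_1=s_1x_{\pi(1)},\qquad g_i=s_ix_{\pi(i)}-s_{i-1}x_{\pi(i-1)}\quad(i\ge2).$$
Let $p_w(g)$ denote $p$ written in these coordinates. In classical arithmetic every value vanishes at $x=0$, so $p(0)=0$ is necessary for accuracy.

**Theorem 2.** *Let $p\in\mathbb Z[x]$ with $p(0)=0$. In classical arithmetic, the following are equivalent:*

1. *Some program is accurate for $p$ on $\mathbb R^n$.*
2. *For some $\eta<1$ and some $\varepsilon$, some program has relative error at most $\eta$ in all runs at precision $\varepsilon$ on $\mathbb R^n$.*
3. *There is a $C$ such that $\overline{p_w}(g)\le C|p_w(g)|$ for all $w$ and all $g\in[0,\infty)^n$.*

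*In this case, sorting the inputs and evaluating $p_w$ term by term has relative error $O(\varepsilon)$.*

Thus, on $\mathbb R^n$, tests on rounded values are never needed. Tests on the inputs can be essential.

**Proposition 3.** *In classical arithmetic on $\mathbb R^3$, the Motzkin polynomial*
$$M=z^6+x^4y^2+x^2y^4-3x^2y^2z^2$$
*has an accurate program, but no accurate input-agnostic program.*

### 4.3 General Domains

On a thin domain, the gaps cannot be varied independently. A program may also use a formula that only approximates $p$ on part of the domain. Two conditions account for these effects.

**Theorem 3.** *Let $\mathcal X$ be semialgebraic. Some program is accurate for $p$ on $\mathcal X$ if and only if both of the following hold.*

**(S) Stability.** *For every $\eta>0$ there is a $\rho>0$ such that, for $x,x'\in\mathcal X$, $a(x')\approx_\rho a(x)$ implies $p(x')\approx_\eta p(x)$.*

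**(E) Expressibility.** *There are formulas $Q_1,\dots,Q_s$ with the following property. For every $\eta>0$ there is a $C$ such that each $x\in\mathcal X$ has an index $j$ with*
$$Q_j(a(x))\approx_\eta p(x)\qquad\text{and}\qquad\overline{Q_j}(a(x))\le C|p(x)|.$$

Condition (E) still quantifies over formulas of unbounded size. We reduce it to finitely many ideal membership problems over $\mathbb Z$, which gives our main result.

**Theorem 4.** *There is an algorithm that, given the atoms, $p$ and a semialgebraic $\mathcal X$, either outputs an accurate program for $p$ on $\mathcal X$ or correctly reports that none exists. When $\mathcal X$ is open, the same holds for input-agnostic programs.*

The first statement also covers programs with a given finite set of exact real algebraic constants. Each constant becomes an extra input whose value is fixed by $\mathcal X$.

### 4.4 Discussion

Table 1 collects some consequences. Every monomial of a positive definite form $p$ is $O(p)$, so Theorem 1 applies. The sum $x_1+x_2+x_3$ vanishes at $(1,2,-3)$, where all gaps are positive, so it fails the criterion of Theorem 2.

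**Table 1.** Accurate evaluation on $\mathbb R^n$ in classical arithmetic.

| Polynomial | Input-agnostic | Input-dependent |
|---|---|---|
| Positive definite integer forms | ✓ | ✓ |
| Motzkin polynomial | ✗ | ✓ |
| $x_1+x_2+x_3$ | ✗ | ✗ |

Neither condition of Theorem 3 implies the other. Take $p=x_1+x_2+x_3$ in four variables, and let $\tau\to0^+$.

- On $\{p^2=x_4^2\}$, the formulas $\pm x_4$ give (E). The points $(1,2,-3\pm\tau,\tau)$ violate (S).
- On $\{p\ge0,\ p^2=x_4^3\}$, we have $p=x_4^{3/2}$, so (S) holds. Along $(1,2,-3+\tau^3,\tau^2)$, every product of atoms has even order in $\tau$, while $p=\tau^3$. Hence (E) fails.

## 5 Conclusion

We showed that rounding turns the locus of influence into a two-sided estimate. We then characterized accurate polynomial evaluation, and settled the decision problem of Demmel, Dumitriu and Holtz for real classical arithmetic with branching. We make no efficiency claim for the procedure. Our results do not cover arbitrary black-box operations applied to *computed* values, or decidability without branching on domains that are not open.

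## A Technical Details for §3

### A.1 Proof of Proposition 1

Let $y=a(x)$, and let $B$ be the magnitude of the output. Multiply out $D$ without collecting terms. This writes $Q_D$ as a sum of signed monomials $\pm y^e$ of degrees $|e|\ge1$, and $B=\sum|y^e|$ over the same list.

By the chain rule, $\delta_\ell$ is the derivative of $B$ with respect to $B_\ell$. Euler's identity then gives $\Lambda_D=\sum|e|\,|y^e|$. Hence
$$\overline{Q_D}(y)\le B\le\Lambda_D\le(\max|e|)\,B.$$
Rounding multiplies each term of the list by a fixed monomial in $t$, which proves (1).

For (2), let $P_v$ be the value of node $v$, viewed as a polynomial in $t$ for fixed $x$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. We show by induction that $\|P_v\|\ge c_vB_v(x)$, with $c_v>0$ independent of $x$. This is clear at leaves and at $0$.

- *Products.* On polynomials of bounded degree, $\|PP'\|\ge c\|P\|\|P'\|$ for some $c>0$. Indeed, $\|PP'\|$ is continuous and nonzero on the product of the unit spheres.
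- *Sums.* The cases $u+u$ and $u\pm0$ are immediate. Otherwise the operands are distinct and the later one, say $u$, is a computation node. Every monomial of $P_u$ contains $t_u$, and no monomial of $P_{u'}$ does. So $\|P_v\|=\|P_u\|+\|P_{u'}\|$.

On polynomials of bounded degree, $\|\cdot\|$ is equivalent to the supremum norm on the cube of rounding factors, with constants depending on $\varepsilon$. This proves (2).

Finally, given $Q$, compute each monomial from fresh atom nodes, $|c_e|$ times, and add the results with the appropriate signs. This cDAG has $B=\overline Q(y)$. ∎

### A.2 Proof of Proposition 2

Put $\mu=\varepsilon/(40n)$, so that $\rho=\varepsilon\mu/4$. Call a number $u$ *safe* if $\big||u|-|x_i|\big|\ge\mu|x_i|$ for all $i$. Zero is safe.

For each $b\ne0$ there is a $t\in[1,1+\varepsilon/4]$ with $tb$ safe. Indeed, index $i$ excludes an interval of $t$ with center $r=|x_i|/|b|$ and radius $\mu r$. If this interval meets $[1,2]$, then $r\le4$. So the excluded length is at most $8n\mu<\varepsilon/4$.

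Run the program on $x$ with such factors, so that every computed value is safe. We construct a run on $x'$ with the same computed values. Suppose the runs agree so far, and let $b,b'$ be the unrounded results of the next operation. We claim that
$$|b'-b|\le(\varepsilon/4)|b|.\tag{3}$$

- For an atom, or a sum of two inputs, $b'\approx_\rho b$.
- If neither operand is an input, then $b'=b$.
- For a product involving an input, $b'\approx_{3\rho}b$.
- For a sum of $\pm x_i$ and a safe value, $|b'-b|\le\rho|x_i|$ and $|b|\ge\mu|x_i|$.

This proves (3). If $b=0$, then $b'=0$. Otherwise $t'=tb/b'$ lies in $[1-\varepsilon,1+\varepsilon]$ and reproduces the value $tb$. A test asks for the sign of a sum, so by (3) it has the same outcome in both runs. The outputs are therefore equal, or they are $\pm x_i$ and $\pm x_i'$ with the same sign. ∎

## B Details for §4.1 and §4.2

### B.1 Proof of Theorem 1

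Assume (1). The run with $t=1$ is allowed at every precision, so $Q_D(a(x))=p(x)$ on $\mathcal X$. At some precision we have $\max_t|P_D|\le2|p|$ on $\mathcal X$. Inequality (2) then gives statement (2).

Statement (2) implies (3) because $\overline{Q_D}\le\Lambda_D$. Under (3), some formula $Q$ has $Q(a(x))=p(x)$ and $\overline Q(a(x))=O(|p(x)|)$ on $\mathcal X$. The last part of Proposition 1 and inequality (1) give an input-agnostic program with relative error $O(\varepsilon)$. ∎

### B.2 Proof of Theorem 2

Clearly (1) implies (2). Assume (2), and fix $w$ and $g\ge0$. On the chamber, every classical atom is, up to sign, a nonnegative combination of the gaps. Multiplying the gaps by factors $u_i\in[1-\rho,1+\rho]$ therefore gives a point $x'$ with $a(x')\approx_\rho a(x)$. By Proposition 2,
$$|p_w(u_1g_1,\dots,u_ng_n)|\le\frac{(1+\rho)(1+\eta)}{1-\eta}\,|p_w(g)|.$$
As a polynomial in $u$, $p_w(u_1g_1,\dots,u_ng_n)$ has coefficient norm $\overline{p_w}(g)$. Equivalence of norms on the fixed cube $[1-\rho,1+\rho]^n$ gives (3).

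Assume (3). Tests on the inputs find a chamber containing $x$. Its gaps are atoms up to sign, and $p_w$ has integer coefficients and no constant term. By Proposition 1, evaluating $p_w$ term by term has error $O(\varepsilon\,\overline{p_w}(g))=O(\varepsilon|p(x)|)$. ∎

### B.3 Proof of Proposition 3

*With tests.* We check condition (3) of Theorem 2. Since $M$ is even in each variable, we may assume $x,y,z\ge0$. By homogeneity and compactness, it suffices to work near the zeros of $M$ on the unit sphere. By the AM–GM inequality, these zeros satisfy $x=y=z$, or $x=z=0$, or $y=z=0$.

We have
$$M(1+u,1+v,1)=4(u^2+uv+v^2)+\text{terms of higher degree}.$$
So near $x=y=z$, $M$ is comparable to $g_2^2+g_3^2$, and every monomial of $M_w$ has degree at least two in $(g_2,g_3)$. This gives the bound there.

Near $x=z=0$ we have $3x^2y^2z^2\le x^2y^4/2$. Hence $M$ is comparable to the sum of the absolute values of its four terms. That sum bounds $\overline{M_w}$, since $x,y,z$ are sums of gaps. The remaining case is symmetric.

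*Without tests.* By Theorem 1, it suffices to show that no product $m$ of atoms is $O(M)$. By scaling, such a product has exactly six factors.

At each of the four points $(\pm1,\pm1,1)$, $M$ vanishes to second order, so at least two factors of $m$ vanish. A coordinate vanishes at none of these points, and a binomial atom vanishes at exactly two. So at least four factors are binomials.

Along each of the curves $(\tau^3,1,\tau)$ and $(1,\tau^3,\tau)$ we have $M=O(\tau^6)$. The orders of $m$ along the two curves must therefore total at least $12$. A coordinate contributes at most $3$ to this total, and a binomial at most $1$. The total is at most $2\cdot3+4=10$, a contradiction. ∎

## C Technical Details for Theorem 3

We freely use quantifier elimination and transfer for real closed fields, and the polynomial growth of semialgebraic functions (Bochnak et al., 1998). We also use two published results.

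- **Remez inequality** (Brudnyi and Ganzburg, 1973). The supremum of $|P|$ on a cube is at most $R$ times its supremum on any measurable subset of relative measure at least $\theta>0$. Here $R$ depends only on $\theta$, the dimension and the degree of the polynomial $P$.
- **Finiteness theorem** (Prestel and Delzell, 2001, §2.4). A closed semialgebraic set over $\mathbb Q$ is a finite union of sets $\{h_1\ge0,\dots,h_r\ge0\}$ with integer polynomials $h_i$.

### C.1 Leading terms

A **model** is a real closed field $\mathbb K$ with a proper convex valuation ring $\mathcal O$ and an angular component map $\operatorname{ac}$. We write $\mathfrak m$ for the maximal ideal, $\mathsf k$ for the residue field, and $\operatorname{val}:\mathbb K^\times\to\Gamma$ for the valuation. An angular component is a homomorphism $\mathbb K^\times\to\mathsf k^\times$ that agrees with the residue map on units. In a model, the valuation is Henselian, $\mathsf k$ is real closed and $\Gamma$ is divisible. Two nonzero elements have the same $\operatorname{val}$ and $\operatorname{ac}$ exactly when their ratio lies in $1+\mathfrak m$.

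We need two kinds of models. The first is the Hahn series field $\mathsf k((\tau^{\mathbb R}))$ over any real closed $\mathsf k$.

The second is built from a sequence $\eta_m\in(0,1/2]$. Take a nonprincipal ultrapower of $\mathbb R$, let $\eta$ be the class of $(\eta_m)$, and set
$$\mathcal O=\{b:\ |b|\le\eta^{-k}\text{ for some }k\in\mathbb N\}.$$
Every element of $\mathfrak m$ is smaller than $\eta$ in absolute value, and the class of $(\eta_m^m)$ lies in $\mathfrak m$. The map $\operatorname{val}:\mathbb K_{>0}\to\Gamma$ of $\mathbb Q$-vector spaces has a section, which yields an angular component. We call this the *model of the sequence* $(\eta_m)$.

**Lemma 1.** *Given a semialgebraic $S\subseteq(\mathbb R^\times)^N$, one can compute finitely many pairs $(\sigma,T)$ such that, in every model,*
$$\{(\operatorname{val}z,\operatorname{ac}z):z\in S(\mathbb K)\}=\bigcup\sigma(\Gamma)\times T(\mathsf k).$$
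*Each $T$ is nonempty and semialgebraic. Each $\sigma$ is a nonempty cone defined by homogeneous linear equations and strict inequalities with integer coefficients.*

*Proof.* Pas (1989) proves that Henselian valued fields of residue characteristic zero, with an angular component, admit elimination of field quantifiers. The order of $\mathbb K$ is definable through squares, so the left side is defined by a formula with no free field variables. It is therefore equivalent to a Boolean combination of formulas about $\Gamma$ and formulas about $\mathsf k$. Quantifier elimination in divisible ordered groups and in real closed fields gives the stated form. Models are recursively axiomatized, so a search through proofs finds such an equivalence. ∎

### C.2 Making decisions with rounded arithmetic

A program cannot test membership in a general semialgebraic set. It can, however, give an answer that is correct for a nearby point.

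**Lemma 2.** *Let $S_1,\dots,S_s$ be semialgebraic sets covering $\mathbb R^N$. There is a program, using only sums, products and tests, that returns an index and has the following property. For every $\eta>0$, at sufficiently small $\varepsilon$, every run on every $z\in\mathbb R^N$ returns a $j$ such that $z'\approx_\eta z$ for some $z'\in S_j$.*

*Proof.* Test the signs of the coordinates, discard the zero ones, and negate the negative ones. We may then work in $(0,\infty)^N$, with $N\ge1$ and all $S_j$ nonempty. Define
$$\iota_m(z)=\Big(\frac{z^e}{z^e+z^f}\Big)_{e,f},\qquad e,f\in\mathbb N^N,\quad 1\le|e|,|f|\le m.$$

*Claim.* For each semialgebraic $S\subseteq(0,\infty)^N$ there is an $m$ with the following property. For every $\eta>0$, if $\iota_m(z)$ is sufficiently close to $\iota_m(S)$, uniformly in $z$, then some $z''\in S$ satisfies $z''\approx_\eta z$.

Suppose not. Then for each $m$ there are $\eta_m\le1/2$, $z_m$ and $z'_m\in S$ such that
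$$\|\iota_m(z_m)-\iota_m(z'_m)\|_\infty\le\eta_m^m,$$
while no point of $S$ is $\approx_{\eta_m}z_m$. Let $z,z'$ be the resulting points in the model of $(\eta_m)$. For every $e\in\mathbb Z^N$,
$$\frac{z^e}{1+z^e}-\frac{z'^e}{1+z'^e}\in\mathfrak m.$$
Hence $\operatorname{val}z^e$ and $\operatorname{val}z'^e$ have the same sign, and when both vanish, $\operatorname{ac}z^e=\operatorname{ac}z'^e$.

It follows that $\chi(\operatorname{val}z'^e)=\operatorname{ac}z^e/\operatorname{ac}z'^e$ is a well-defined homomorphism from a subgroup of $\Gamma$ to $\mathsf k_{>0}$. It extends to $\Gamma$ because $\mathsf k_{>0}$ is divisible. Then $\operatorname{ac}'=\operatorname{ac}\cdot(\chi\circ\operatorname{val})$ is another angular component, and $\operatorname{ac}'z'=\operatorname{ac}z$.

Lemma 1, applied with $\operatorname{ac}'$, puts $(\operatorname{val}z',\operatorname{ac}z)$ in some $\sigma\times T$. By the agreement of signs, $\operatorname{val}z\in\sigma$ as well. Lemma 1, applied with $\operatorname{ac}$, now gives $z''\in S(\mathbb K)$ with every $z''_i/z_i\in1+\mathfrak m$. Thus $z''\approx_\eta z$. By Łoś's theorem, this contradicts the choice of $z_m$ and proves the claim.

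The property persists as $m$ grows, so fix one $\iota=\iota_m$ that works for all $S_j$. By the finiteness theorem, the closure of $\iota(S_j)$ is the zero set of a function $V_j$ that is a minimum of finitely many expressions $\max(0,-h_1,\dots,-h_r)$, with integer polynomials $h_i$. Let $\kappa\ge1$ bound all their degrees, and put
$$W=\prod_{e,f}(z^e+z^f)^\kappa.$$
Each $Wh_i(\iota(z))$ is an integer combination of nonempty products of the positive quantities $z_k$ and $z^e+z^f$. Each of these products is at most $W$, and can be computed with relative error $O(\varepsilon)$. Minima and maxima are found by tests. So a program can compute every $WV_j(\iota(z))$ with absolute error $O(\varepsilon W)$.

The program returns a $j$ with the smallest computed value. Some $V_i(\iota(z))$ is zero, so $V_j(\iota(z))=O(\varepsilon)$. Since $V_j$ is continuous and $\iota$ takes values in a compact cube, the distance from $\iota(z)$ to $\iota(S_j)$ tends to zero uniformly with $\varepsilon$. The claim completes the proof. ∎

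### C.3 Proof of Theorem 3

*Necessity.* Take an accurate program, a small $\eta$, and a precision $\varepsilon\le\eta$ that achieves error $\eta$. If $x,x'\in\mathcal X$ and $a(x')\approx_\rho a(x)$, with $\rho$ as in Proposition 2, then $p(x')\approx_{O(\eta)}p(x)$. This proves (S).

Let $D_1,\dots,D_s$ be the cDAGs of the branches, and fix $x\in\mathcal X$. The branches partition the cube of all rounding factors of the program into measurable sets. So some branch $j$ is taken on a set of relative measure at least $1/s$. On that set, $|P_{D_j}(x,t)-p(x)|\le\eta|p(x)|$. By the Remez inequality,
$$|P_{D_j}(x,t)-p(x)|\le R\eta|p(x)|$$
on the whole cube, with $R$ independent of $x$, $\eta$ and $\varepsilon$. Setting $t=1$ gives $Q_{D_j}(a(x))\approx_{R\eta}p(x)$. Inequality (2) gives
$$\overline{Q_{D_j}}(a(x))\le K_\varepsilon(1+R\eta)|p(x)|.$$
This proves (E).

*Sufficiency.* For $z=(y,q)\in\mathbb R^{d+s}$, let $r_j(z)$ be the infimum of all $r\in(0,1]$ for which some $x'\in\mathcal X$ satisfies
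$$y\approx_r a(x')\qquad\text{and}\qquad q_j\approx_r p(x').$$
Put $r_j(z)=1$ if there is no such $r$. The sets $S_j=\{z:r_j(z)=\min_ir_i(z)\}$ are semialgebraic and cover $\mathbb R^{d+s}$.

On input $x$, our program computes rounded atoms $y$, and rounded values $q_j$ of the formulas $Q_j$ as in Proposition 1. It applies Lemma 2 to $z=(y,q)$ and outputs the selected $q_j$.

Fix $\eta\le1/8$. By (E) and Proposition 1, at sufficiently small $\varepsilon$ we have $y\approx_\eta a(x)$, and $q_i\approx_\eta p(x)$ for some $i$. Lemma 2 gives $z'=(y',q')\in S_j$ with $z'\approx_\eta z$. Then $r_j(z')\le r_i(z')\le3\eta$. So some $x'\in\mathcal X$ satisfies
$$y'\approx_{4\eta}a(x')\qquad\text{and}\qquad q'_j\approx_{4\eta}p(x').$$
Consequently $a(x')\approx_{14\eta}a(x)$ and $q_j\approx_{O(\eta)}p(x')$. By (S), the relative error of $q_j$ as an approximation of $p(x)$ tends to zero with $\eta$, uniformly in $x$. The program does not depend on $\eta$, so it is accurate. ∎

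## D Technical Details for Theorem 4

### D.1 Expressibility through leading terms

**Lemma 3.** *Condition (E) is equivalent to the following.*

**(V)** *In every model, for every $x\in\mathcal X(\mathbb K)$ with $p(x)\ne0$ and $y=a(x)$, the element $\operatorname{ac}p(x)$ is an integer combination of elements $\operatorname{ac}y^e$ with $e\in\mathbb N^d\setminus\{0\}$, $y^e\ne0$ and $\operatorname{val}y^e=\operatorname{val}p(x)$.*

*Proof.* Dividing by $p(x)$ and taking residues shows that the conclusion of (V) holds exactly when some formula $Q$ satisfies
$$Q(y)/p(x)\in1+\mathfrak m\qquad\text{and}\qquad\overline Q(y)/p(x)\in\mathcal O.\tag{4}$$

Assume (E). The infimum of the admissible constants $C$ is a semialgebraic function of $\eta$. So there are $k\in\mathbb N$ and a rational $\eta_0>0$ such that $C=\eta^{-k}$ works for all $\eta\in(0,\eta_0]$. This first-order statement transfers to $\mathbb K$.

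Given $x$, let $u_j=|Q_j(y)/p(x)-1|$. Choose a positive unit $\eta\le\eta_0$ of $\mathcal O$ that is smaller than every $u_j\notin\mathfrak m$. The index supplied by (E) has $u_j\le\eta$, and hence $u_j\in\mathfrak m$. It also has $\overline{Q_j}(y)/|p(x)|\le\eta^{-k}\in\mathcal O$. This is (4).

Conversely, suppose (E) fails. List all formulas as $Q_1=0,Q_2,\dots$. For each $m$ there are $\eta_m\le1/2$ and $x_m\in\mathcal X$ at which none of $Q_1,\dots,Q_m$ meets the requirements of (E) with $\eta=\eta_m$ and $C=\eta_m^{-m}$. Since $Q_1=0$, we have $p(x_m)\ne0$.

Pass to the model of $(\eta_m)$. A formula satisfying (4) at the class of $(x_m)$ would meet those requirements for infinitely many $m$. This is impossible, so (V) fails. ∎

### D.2 A membership test

**Lemma 4.** *Given an ideal $I\subseteq\mathbb Q[X]$, polynomials $b_0,b_1,\dots,b_d\in\mathbb Q[X]$ and a rational polyhedron $\Pi\subseteq[0,\infty)^d$, one can decide whether*
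$$b_0\in I+\operatorname{span}_{\mathbb Z}\{b_1^{e_1}\cdots b_d^{e_d}:e\in\Pi\cap\mathbb Z^d\}.$$

*Proof.* One can compute $f_i,h_k\in\mathbb N^d$ with
$$\Pi\cap\mathbb Z^d=\{f_1,\dots,f_r\}+\mathbb Nh_1+\dots+\mathbb Nh_l$$
(Schrijver, 1986, Chapter 16). Let $J$ be the kernel of the ring map
$$\mathbb Z[H,F,A]\to(\mathbb Q[X]/I)[\tau],\qquad H_k\mapsto b^{h_k},\quad F_i\mapsto\tau b^{f_i},\quad A\mapsto\tau b_0.$$
The required membership says that $A-\sum_iF_iq_i(H)\in J$ for some integer polynomials $q_i$. The ideal $J$ is homogeneous when $\deg H_k=0$ and $\deg F_i=\deg A=1$. Taking parts of degree one, the condition is therefore equivalent to $A\in J+(F_1,\dots,F_r)$.

We compute $J$ by elimination over $\mathbb Q$, followed by contraction to $\mathbb Z[H,F,A]$. These operations, and ideal membership over $\mathbb Z$, are effective (Gianni et al., 1988). ∎

### D.3 Proof of Theorem 4

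The accuracy of a given program is a first-order sentence about $\mathbb R$, and so is decidable. If an accurate program exists, enumeration will find one. It remains to decide existence.

*Programs with tests.* Condition (S) is first-order. By Theorem 3 and Lemma 3, we only need to decide (V).

Split $\mathcal X\cap\{p\ne0\}$ according to which atoms vanish, and on each piece discard those atoms. Apply Lemma 1 to the image of the piece under $x\mapsto(a(x),p(x))$. Write $(w,w_0)$ for the coordinates on $\sigma$, and $(b,b_0)$ for those on $T$. For each pair $(\sigma,T)$, let
$$\Pi_\sigma=\Big\{e\ge0:\ \sum_k e_k\ge1,\ \ e\cdot w=w_0\text{ for all }(w,w_0)\in\sigma(\mathbb R)\Big\}.$$
This is a computable rational polyhedron.

The ideal $I(T)\subseteq\mathbb Q[b,b_0]$ of polynomials vanishing on $T$ is also computable. Write $T$ as a projection of a real algebraic set, compute the real radical (Becker and Neuhaus, 1993), and eliminate. Then compute the minimal primes of $I(T)$ (Gianni et al., 1988).

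We claim that (V) holds if and only if, for every piece, every pair $(\sigma,T)$ and every minimal prime $\mathfrak p$ of $I(T)$,
$$b_0\in\mathfrak p+\operatorname{span}_{\mathbb Z}\{b^e:e\in\Pi_\sigma\text{ integral}\}.\tag{5}$$
Lemma 4 decides these finitely many conditions.

Suppose (5) always holds, and take $x$ as in (V). The valuations and angular components of its nonzero atoms and of $p(x)$ lie in some $\sigma(\Gamma)\times T(\mathsf k)$. By transfer, the angular components are a zero of $I(T)$, and hence of some minimal prime. The equations $e\cdot w=w_0$ for integral $e\in\Pi_\sigma$ also hold on $\sigma(\Gamma)$. Evaluating (5) gives (V).

Conversely, assume (V), and fix $\sigma$, $T$ and $\mathfrak p$. The cone $\sigma(\mathbb R)$ is open in its linear span. So it contains a point $(w,w_0)$ that lies on no rational hyperplane through the origin, other than those containing $\sigma$. For this point, the nonzero solutions $e$ of $e\cdot w=w_0$ in nonnegative integers are exactly the integer points of $\Pi_\sigma$.

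Next, choose a polynomial $g\notin\mathfrak p$ that lies in all the other minimal primes. For each $f\notin\mathfrak p$, the product $fg$ is nonzero at some point of $T$, and that point must be a zero of $\mathfrak p$. The complement of $\mathfrak p$ is closed under products. By the compactness theorem, there is therefore a real closed field $\mathsf k$ and a point of $T(\mathsf k)$ whose ideal of rational relations is exactly $\mathfrak p$.

By Lemma 1, this point and $(w,w_0)$ arise together from some $x$ in the model $\mathsf k((\tau^{\mathbb R}))$. Condition (V) at this $x$ is precisely (5). This proves the claim.

*Input-agnostic programs.* Let $\mathcal X$ be open. We may assume that $\mathcal X\ne\emptyset$ and $p\ne0$. Let $\mathcal X^\circ$ be the dense subset on which no atom vanishes. By continuity, a bound $|a(x)^e|\le C|p(x)|$ holds on $\mathcal X$ exactly when it holds on $\mathcal X^\circ$. If $p$ vanishes somewhere on $\mathcal X^\circ$, no such bound holds, and the answer is negative by Theorem 1.

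Otherwise, $a^e/p$ is bounded on $\mathcal X^\circ$ if and only if $\operatorname{val}a(x)^e\ge\operatorname{val}p(x)$ on $\mathcal X^\circ(\mathbb K)$ in every model. One direction is transfer. For the other, an unbounded sequence gives a counterexample in the model of the constant sequence $1/2$.

By Lemma 1, this condition says that $e\cdot w\ge w_0$ on finitely many computable rational cones. It suffices to impose it on generators of their closures. So the admissible nonzero exponents $e$ are the integer points of a computable rational polyhedron. Since $\mathcal X$ is open, equality on $\mathcal X$ is equality of polynomials. Lemma 4, with $I=0$, $b=a$ and $b_0=p$, therefore decides condition (3) of Theorem 1. ∎
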